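\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}
\title{Stability of the Green--Laffont Theorem for Faithful Implementations of Distributed Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tanaka, Farokhi and Langbort studied the necessity of Groves taxes for indirect mechanisms that are exactly efficient and exactly incentive compatible. An iterative algorithm stopped in finite time is usually neither. We extend their necessity theorem to approximate mechanisms whose decisions remain feasible under unilateral deviations. Suppose that the decision set is compact, costs are continuous, and the type spaces contain all nonnegative multiples of squared distances. Then, along any asymptotically efficient sequence of mechanisms, the gains from deviating vanish at every type profile if and only if the taxes become indirect Groves taxes at every type profile. We also bound the departure from Groves taxes when the gain from deviating is at most $\epsilon$ and the efficiency loss is at most $\delta$. For faithful play on convex type spaces we obtain a square-root bound with the optimal coefficient. When the types are all quadratic functions, we find the exact worst case for every $\epsilon$ and $\delta$. For $\delta>0$ it grows logarithmically with the range of the social cost.
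\end{abstract}

\section{Introduction}

A leader must choose a decision $z\in\Z$ on behalf of $N$ followers. Follower $i$ bears a cost $v_i(z;\theta_i)$, and only he knows his type $\theta_i\in\Theta_i$. The leader would like to solve
\begin{equation}\label{social}
\min_{z\in\Z}\; w_\theta(z),\qquad w_\theta(z)=\sum_{i=1}^N v_i(z;\theta_i),
\end{equation}
by a distributed algorithm, and uses taxes to make the followers run it faithfully. The Groves tax \cite{groves} charges each follower the cost of the others, plus a term that he cannot influence. Parkes and Shneidman \cite{parkes} showed that it makes faithful execution an ex-post Nash equilibrium.

Tanaka, Farokhi and Langbort \cite[Theorem~2]{tfl} gave a converse in the spirit of Green and Laffont \cite{gl}. If the type spaces contain all quadratic functions, an efficient, single fault tolerant, incentive compatible mechanism must charge the Groves tax for faithful actions, and at least that tax for other actions. Because iterative algorithms solve \eqref{social} only in the limit, they also introduced asymptotic incentive compatibility. For that notion they proved only sufficient conditions. Recent mechanisms for distributed optimization \cite{zhong,xie} likewise use Groves taxes as a sufficient device. This leaves open whether a small tolerance allows the leader to use substantially different taxes.

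For exact direct mechanisms, uniqueness is well understood. Holmstr\"om \cite{holm} proved it on smoothly connected, and in particular convex, domains; see also \cite{ms}. Necessary and sufficient conditions appear in \cite{hmuv,carbajal}. The closest work on approximate mechanisms is that of Hatfield, Kojima and Kominers \cite{hkk}, who relate approximate efficiency and approximate strategy-proofness to approximately marginal (that is, Groves) rewards. To our knowledge, their estimate is for finitely many alternatives and grows with their number, so it does not apply to continuous optimization. Akbarpour et al.\ \cite{akbarpour} show that truthful mechanisms with nearly optimal approximation ratios can distort investment incentives severely. Square-root estimates are familiar for optimal expected revenue \cite{bbc,hn}, but they compare optimal values and do not constrain the taxes of a given mechanism.

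We make three contributions. All concern single fault tolerant mechanisms, and no bound depends on the cardinality or the dimension of $\Z$. Below, $\epsilon$ bounds the gain from deviating and $\delta$ bounds the efficiency loss.

\subsubsection{Asymptotic necessity}
For compact $\Z$ and continuous costs, Theorem~\ref{thm:asym} shows that an asymptotically efficient sequence has vanishing gains if and only if it is asymptotically an indirect Groves mechanism, all limits being pointwise in the types. The type spaces need only contain the costs $K\|z-a\|^2$ with $K\ge0$. Constant sequences give \cite[Theorem~2]{tfl} for continuous costs, and that theorem can fail for discontinuous ones (Example~\ref{ex:disc}).

\subsubsection{Square-root stability}
On a convex type space, the non-Groves parts of the taxes of two faithful types differ by at most $\epsilon+\delta+(\sqrt\epsilon+\sqrt\delta)\sqrt{2D}$, where $D$ is the oscillation of the difference of their costs (Theorem~\ref{thm:convex}). The coefficient of $\sqrt D$ is optimal. Theorem~\ref{thm:lip} gives a bound of the same order, covering all deviations, for Lipschitz costs in the setting of Theorem~\ref{thm:asym}.

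\subsubsection{The exact bound for quadratic costs}
When the types are all quadratic functions, Theorem~\ref{thm:exact} determines the largest possible departure from Groves taxes. If the social cost has oscillation $R>\delta>0$ and $\epsilon=0$, it equals $\delta+\delta\ln(R/\delta)$. In particular, the convergence in Theorem~\ref{thm:asym} cannot be made uniform over all types.

Section~\ref{sec:ex} gives an example. Section~\ref{sec:frame} sets up the model and states asymptotic necessity, and Section~\ref{sec:bounds} contains the quantitative results. Section~\ref{sec:app} treats resource allocation and consensus, and Section~\ref{sec:end} concludes. The longer proofs are in the Appendix.

\section{Motivating Example}\label{sec:ex}

Let $\Z=\Theta_i=\mathbb R$ and $v_i(z;\theta_i)=(z-\theta_i)^2$, so that the efficient decision is the average $\bar\theta$. Suppose that the leader collects the types, outputs $z=\bar\theta-\sqrt{\delta/N}$, and charges follower $i$
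\[
\sum_{j\ne i}(z-\theta_j)^2+2\sqrt{N\delta}\,z .
\]
The efficiency loss is $\delta$. When the others are truthful, a follower's net cost is $w_\theta(z)+2\sqrt{N\delta}\,z$, and the truthful output minimizes this expression. The mechanism is therefore exactly incentive compatible.

Its tax is not a Groves tax, since raising $\theta_i$ by one raises the last term by $2\sqrt{\delta/N}$. Thus a loss of $\delta$ permits a change in taxes of the much larger order $\sqrt\delta$. We shall see that this is essentially the largest change possible in this problem, and that far less is possible when the types are all quadratic functions.

\section{Necessity of Indirect Groves Mechanisms}\label{sec:frame}

\subsection{Framework}

We use the model of \cite{tfl}. A mechanism $M=(\sigma,\mathcal S,g)$ consists of action sets $\mathcal S_i$, suggested strategies $\sigma_i:\Theta_i\to\mathcal S_i$, and an outcome function giving a decision $g_\zeta$ and real taxes $g_{\pi_i}$. Each follower minimizes his cost plus his tax. The mechanism is \emph{direct} if $\mathcal S_i=\Theta_i$ and $\sigma_i$ is the identity. It is \emph{single fault tolerant} if the decision lies in $\Z$ whenever at most one follower deviates. Throughout, all mechanisms are single fault tolerant and every $w_\theta$ is bounded below on $\Z$. A quadratic function is a polynomial of degree at most two, and $\operatorname{osc}f=\sup_\Z f-\inf_\Z f$.

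Fix $i$ and $\theta_{-i}$, and let $h=\sum_{j\ne i}v_j(\cdot\,;\theta_j)$. An action $s\in\mathcal S_i$ produces a decision and a \emph{residual tax},
\[
z(s)=g_\zeta(s,\sigma_{-i}(\theta_{-i})),\qquad
r(s)=g_{\pi_i}(s,\sigma_{-i}(\theta_{-i}))-h(z(s)).
\]
For $\tau\in\Theta_i$ write $w_\tau=v_i(\cdot\,;\tau)+h$, $z_\tau=z(\sigma_i(\tau))$ and $r_\tau=r(\sigma_i(\tau))$. The net cost of action $s$ to type $\tau$ is $w_\tau(z(s))+r(s)$.

\begin{definition}\label{def:main}
The \emph{loss}, the \emph{gain} and the \emph{Groves gap} at $\theta=(\tau,\theta_{-i})$ are
\begin{align*}
\alpha(\theta)&=w_\tau(z_\tau)-\inf_{z\in\Z}w_\tau(z),\\
\beta_i(\theta)&=w_\tau(z_\tau)+r_\tau-\inf_{s\in\mathcal S_i}\{w_\tau(z(s))+r(s)\},\\
\Gamma_i(\theta)&=r_\tau-\inf_{s\in\mathcal S_i}r(s).
\end{align*}
A mechanism is \emph{$(\epsilon,\delta)$-faithful} if $\beta_i(\theta)\le\epsilon$ and $\alpha(\theta)\le\delta$ for all $i$ and $\theta$. We put $\eta=(\sqrt\epsilon+\sqrt\delta)^2$.
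\end{definition}

An \emph{indirect Groves mechanism} is one for which there are numbers $k_i(\theta_{-i})$ with $r(s)=k_i$ for $s\in\sigma_i(\Theta_i)$ and $r(s)\ge k_i$ for all other $s$. This holds exactly when every $\Gamma_i$ is identically zero. In general, if $k_i=\inf_s r(s)$ is finite, the Groves inequality holds for all actions and the Groves equality holds at $\theta$ with error $\Gamma_i(\theta)$.

\begin{remark}
In \cite{tfl}, $k_i$ is written as a function of $\sigma_{-i}(\theta_{-i})$. This is the same when $\sigma_{-i}$ is injective. Otherwise dependence on $\theta_{-i}$ must be allowed: if the algorithm ignores a constant added to another follower's cost, then $h$ changes while the tax does not.
\end{remark}

With $i$ and $\theta_{-i}$ fixed, we abbreviate the loss and gain to $\alpha_\tau$ and $\beta_\tau$. By definition,
\begin{equation}\label{ic}
r_\tau-r(s)\le\beta_\tau+w_\tau(z(s))-w_\tau(z_\tau).
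\end{equation}
Take $s=\sigma_i(\tau')$ and add $0\le\alpha_{\tau'}+w_{\tau'}(z_\tau)-w_{\tau'}(z_{\tau'})$. This gives
\begin{equation}\label{step}
r_\tau-r_{\tau'}\le\beta_\tau+\alpha_{\tau'}+D(\tau,\tau'),
\end{equation}
where
\[
D(\tau,\tau')=v_i(z_{\tau'};\tau)+v_i(z_\tau;\tau')-v_i(z_\tau;\tau)-v_i(z_{\tau'};\tau').
\]
The quantity $D$ is symmetric and is at most $\operatorname{osc}(v_i(\cdot\,;\tau)-v_i(\cdot\,;\tau'))$.

\subsection{Asymptotically Groves mechanisms}

\begin{proposition}\label{prop:suff}(Sufficiency)
Every mechanism satisfies $\beta_i(\theta)\le\alpha(\theta)+\Gamma_i(\theta)$.
\end{proposition}
\begin{proof}
The infimum of $w_\tau(z(s))+r(s)$ is at least $\inf_\Z w_\tau+\inf_s r(s)$. This is the argument of \cite{parkes} and \cite[Proposition~1]{tfl}.
\end{proof}

\begin{assumption}\label{as}
The set $\Z\subset\mathbb R^{n_z}$ is compact and all costs are continuous on $\Z$. For every $i$, $K\ge0$ and $a\in\Z$, some type in $\Theta_i$ has cost $K\|z-a\|^2$.
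\end{assumption}

\begin{theorem}\label{thm:asym}(Necessity)
Let Assumption~\ref{as} hold, and let $\{M^n\}$ be single fault tolerant mechanisms with $\alpha^n(\theta)\to0$ for every $\theta$. Then
\[
\beta_i^n(\theta)\to0\ \text{ for all } i,\theta
\quad\Longleftrightarrow\quad
\Gamma_i^n(\theta)\to0\ \text{ for all } i,\theta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:asym}. Types that single out one decision go back to \cite{gl}. Summing incentive constraints along chains of types is also standard \cite{rochet,hmuv}.
\end{proof}

The type spaces need not be convex or connected, and neither the decisions nor the taxes need converge. The asymptotic notions in \cite{tfl} require $\alpha^n$ and $\beta_i^n$ to vanish uniformly in $\theta$. Theorem~\ref{thm:asym} therefore applies to them and supplies a converse to \cite[Proposition~1]{tfl}.

To recover \cite[Theorem~2]{tfl}, suppose that all quadratics are types and an efficient decision rule exists. The social costs $-\|z\|^2$ and $\|z-a\|^2$, $a\in\mathbb R^{n_z}$, then attain their minima on $\Z$, so $\Z$ is bounded and closed. If costs are continuous, Assumption~\ref{as} holds and we may take $M^n=M$. Continuity is not stated in \cite{tfl}, whose proof takes the other followers' costs to be quadratic. It cannot simply be dropped.

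\begin{example}\label{ex:disc}
Let $\Z=[-1,1]$ and $N=2$. Both followers have all quadratic types. Follower~2 has one more type, with cost $h(z)=-|z|$ for $z\ne0$ and $h(0)=1$. For a quadratic $q$, the function $q(z)-|z|$ is never minimized at $0$. Hence $q+h$ attains its minimum, which is at most $q(0)$. Take an efficient direct Groves mechanism with $k_i=0$, and give follower~1 an extra action that produces $z=0$. Its tax is $0$ if follower~2 reports $h$, and is the Groves tax otherwise. This action is never profitable, so the mechanism is $(0,0)$-faithful. Against $h$, however, its residual tax is $-1$, so $\Gamma_1=1$.
\end{example}

\section{Bounds on the Groves Gap}\label{sec:bounds}

\subsection{Square-root stability}

In the next theorem $\Z$ is an arbitrary set. It may, for instance, be unbounded or consist of lotteries.

\begin{theorem}\label{thm:convex}
Let $M$ be $(\epsilon,\delta)$-faithful, and fix $i$ and $\theta_{-i}$. Let $\tau_0,\tau_1\in\Theta_i$ be such that every convex combination of their costs is, up to an additive constant, the cost of a type in $\Theta_i$. Then
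\begin{equation}\label{sqrt}
|r_{\tau_1}-r_{\tau_0}|\le\epsilon+\delta+(\sqrt\epsilon+\sqrt\delta)\sqrt{2\max\{D(\tau_0,\tau_1),0\}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:convex}.
\end{proof}

The case $\epsilon=\delta=0$ is Holmstr\"om's theorem for convex domains \cite{holm}. Section~\ref{sec:app} shows that the coefficient of the square root cannot be reduced. Applying \eqref{sqrt} at several scales gives a rate for Theorem~\ref{thm:asym}, with no convexity of $\Theta_i$.

\begin{theorem}\label{thm:lip}
Let Assumption~\ref{as} hold, let $\Z$ have diameter at most $d$, and let $M$ be $(\epsilon,\delta)$-faithful. If $h$ and $w_\theta$ are $L$-Lipschitz on $\Z$, then
\[
\Gamma_i(\theta)\le20\sqrt{\eta Ld}+8\eta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lip}.
\end{proof}

\begin{example}\label{ex:quartic}
The square root is needed even if all quadratics are types. Let $\Z=[-1,1]$ and $N=2$. Give both followers all quadratic types, and give follower~2 the extra type $z^4$. In an efficient direct Groves mechanism, add $2\sqrt\epsilon\,z^2$ to the tax of follower~1 whenever follower~2 reports $z^4$.

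Against $z^4$, let follower~1 have cost $c_2z^2+c_1z+c_0$. The least social cost subject to $z^2=y$ is $f(y)=y^2+c_2y-|c_1|\sqrt y+c_0$. Since $f(y)-y^2$ is convex, the minimizer $y^*$ of $f$ on $[0,1]$ satisfies $f(y)\ge f(y^*)+(y-y^*)^2$. A deviation thus gains at most $2\sqrt\epsilon\,(y^*-y)-(y^*-y)^2\le\epsilon$, and the mechanism is $(\epsilon,0)$-faithful. The types $-2z^2$ and $0$ give $y^*=1$ and $y^*=0$. Hence $\Gamma_1=2\sqrt\epsilon$ at the profile $(-2z^2,z^4)$, where we may take $L=4$ and $d=2$.
\end{example}

\subsection{The exact bound for quadratic costs}

For $\delta>0$ define
\[
\Phi(x)=\begin{cases}
\epsilon+x,&0\le x\le\delta,\\[2pt]
\displaystyle\inf_{m\in\{1,2,\dots\}}\Big\{m\epsilon+\delta+m\delta\big((x/\delta)^{1/m}-1\big)\Big\},&x>\delta .
\end{cases}
\]
For $\delta=0$ define $\Phi(x)=\epsilon+\min\{x,\epsilon\}$. In both cases $\Phi$ is nondecreasing and $\Phi(x)\le\epsilon+x$. For $x>\delta>0$,
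\begin{equation}\label{philog}
\delta+\delta\ln(x/\delta)\le\Phi(x)\le\delta+(\epsilon+\delta)\lceil\log_2(x/\delta)\rceil .
\end{equation}
The first inequality follows from $e^u-1\ge u$, and letting $m\to\infty$ shows that it is an equality when $\epsilon=0$. The second follows by taking $m=\lceil\log_2(x/\delta)\rceil$.

\begin{theorem}\label{thm:exact}
Let $\epsilon,\delta\ge0$.
\begin{itemize}
\item[(a)] Let $\Z$ be any set and let $M$ be $(\epsilon,\delta)$-faithful. Fix $i$ and $\theta$, and suppose that $tw_\theta-h$ is the cost of a type in $\Theta_i$ for every $t\in(0,1]$. Then, for every $s\in\mathcal S_i$,
\[
r_{\theta_i}-r(s)\le\Phi\big(w_\theta(z(s))-\inf\nolimits_\Z w_\theta\big).
\]
In particular, if $\Theta_i$ contains all quadratics, all costs in the profile $\theta$ are quadratic, and $\operatorname{osc}w_\theta\le R$, then $\Gamma_i(\theta)\le\Phi(R)$.
\item[(b)] Let $\Z=[-1,1]$, let $N$ be arbitrary, and let every $\Theta_j$ be the set of all quadratics. For every $R>0$ there are an $(\epsilon,\delta)$-faithful direct mechanism and a profile $\theta$ with $\operatorname{osc}w_\theta=R$ and $\Gamma_1(\theta)=\Phi(R)$.
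\item[(c)] In the setting of (b), for every $\delta>0$ there is a $(0,\delta)$-faithful direct mechanism with $\sup_{\theta_1}\Gamma_1(\theta_1,0,\dots,0)=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:exact}. The mechanisms in (b) and (c) are built on affine maximizers \cite{roberts}. The offset used in (c) is the logarithmic barrier of interior-point methods \cite{nn}.
\end{proof}

The hypothesis of (a) holds whenever all followers share one linear space of costs, as in the unrestricted domain of \cite{gl}. For $\delta=0$, part (a) bounds the gap by $2\epsilon$, whereas a single quartic type raises it to $2\sqrt\epsilon$ in Example~\ref{ex:quartic}. Part (c), with $\delta=1/n$, shows that $\Gamma_i^n$ need not vanish uniformly even when $\alpha^n$ and $\beta_i^n$ do.

\subsection{Budget balance}

One might hope that tolerances would allow the budget to be balanced approximately. On unbounded linear type spaces they do not, however large they are.

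\begin{proposition}
Let $N\ge2$, let $\Z\subset\mathbb R^{n_z}$ be compact with at least two points, and let every $\Theta_i$ contain all affine functions. For any finite $\epsilon$ and $\delta$, the total tax $B(\theta)=\sum_i g_{\pi_i}(\sigma(\theta))$ of an $(\epsilon,\delta)$-faithful mechanism satisfies $\sup_\theta|B(\theta)|=\infty$.
\end{proposition}
\begin{proof}
We combine Theorem~\ref{thm:exact}(a) with Walker's alternating sum \cite{walker}. Let $u$ be affine, with minimum $0$ and maximum $1$ on $\Z$. For $T>0$ consider the $2^N$ profiles with costs $t_ju$, where $t_j\in\{-T/N,\,T-T/N\}$. The optimal social cost $V$ is $-T$ when every $t_j$ is low, and is $0$ at the other profiles. At each of these profiles,
\[
B=(N-1)V+\sum_i k_i(\theta_{-i})+E,\qquad 0\le E\le N(\delta+\Phi(NT)),
\]
where $k_i=\inf_s r(s)$. Sum over the profiles, with signs given by the parity of the number of high $t_j$. Every $k_i$ cancels, so
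\[
\max|B|\ge2^{-N}(N-1)T-N(\delta+\Phi(NT)).
\]
Since $\Phi$ grows at most logarithmically, the right side tends to infinity with $T$.
\end{proof}

\section{Resource Allocation and Average Consensus}\label{sec:app}

The applications in \cite{tfl} have an affine decision set, and each cost depends on only one block of $z$. They fall outside the necessity theorem of that paper, but Theorem~\ref{thm:convex} allows both features.

Let $\Z=\{z=(z_1,\dots,z_N):Az=c\}$ be nonempty, and let
\[
v_i(z;\theta_i)=\tfrac12(z_i-\theta_i)^\top Q_i(z_i-\theta_i),
\]
where $Q_i\succ0$ is known and $\Theta_i$ is convex. Average consensus is the case $Q_i=2$ with the constraint $z_1=\dots=z_N$. Write $\langle x,y\rangle_Q=\sum_i x_i^\top Q_iy_i$, and let $z^*(\theta)$ be the efficient decision.

\begin{proposition}\label{prop:lq}
Let $\theta=(\tau,\theta_{-i})$, $\theta'=(\tau',\theta_{-i})$ and $\ell=\|z^*(\theta')-z^*(\theta)\|_Q$. Every $(\epsilon,\delta)$-faithful mechanism satisfies
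\[
|r_{\tau'}-r_\tau|\le\sqrt{2\eta}\,\ell+3\eta ,
\]
and some $(\epsilon,\delta)$-faithful direct mechanism has $r_{\tau'}-r_\tau=\sqrt{2\eta}\,\ell$.
\end{proposition}
\begin{proof}
On $\Z$ we have $w_\theta(z)=\min_\Z w_\theta+\frac12\|z-z^*(\theta)\|_Q^2$. Faithful decisions therefore lie within $\sqrt{2\delta}$ of the efficient ones, and
\[
D(\tau,\tau')=\langle z^*(\theta')-z^*(\theta),\,z_{\tau'}-z_\tau\rangle_Q
\le\ell(\ell+2\sqrt{2\delta})\le(\ell+\sqrt{2\delta})^2 .
\]
The upper bound follows from \eqref{sqrt}.

If $\ell=0$, an efficient Groves mechanism proves the second claim. Otherwise let $e=(z^*(\theta')-z^*(\theta))/\ell$. Given reports $\hat\theta$, choose $z=z^*(\hat\theta)-\sqrt{2\delta}\,e\in\Z$, and charge each follower the reported cost of the others plus $\sqrt{2\eta}\,\langle e,z\rangle_Q$. The loss is $\delta$. When $\hat\theta$ is the true profile, the net cost $w_{\hat\theta}+\sqrt{2\eta}\,\langle e,\cdot\rangle_Q$ is minimized over $\Z$ at $z^*(\hat\theta)-\sqrt{2\eta}\,e$. This point is at distance $\sqrt{2\epsilon}$ from $z$, so every gain is at most $\epsilon$. Finally, $r_{\tau'}-r_\tau=\sqrt{2\eta}\,\ell$.
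\end{proof}

The last mechanism has $D=\ell^2$, and $\ell$ can be arbitrarily large. Hence the coefficient in \eqref{sqrt} is optimal for every $\epsilon$ and $\delta$.

\section{Discussion and Conclusions}\label{sec:end}

Under Assumption~\ref{as}, passing from exact to asymptotic incentive compatibility gives the leader no new taxes in the limit. Before the limit, the available freedom depends on the costs. It is of square-root order for Lipschitz costs and on convex type spaces, and its worst case is exactly $\Phi$ when the types are all quadratic functions.

We have not optimized the constants in Theorem~\ref{thm:lip}. All results assume single fault tolerance, so they do not cover a protocol whose final decision is infeasible, such as Algorithm~2 of \cite{tfl}. Necessity for such protocols remains to be studied.

\appendix

\subsection{Proof of Theorem \ref{thm:asym}}\label{ap:asym}

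Proposition~\ref{prop:suff} gives one implication. For the other, fix $i$, $\theta$ and $\gamma\in(0,1]$, and let $d$ be the diameter of $\Z$. Choose, in this order:
\begin{itemize}
\item $\rho>0$ such that $h$ and $w_\theta$ each vary by at most $\gamma$ between points of $\Z$ at distance at most $2\rho$;
\item $K=(1+\operatorname{osc}h)/\rho^2$;
\item a finite set $F\subset\Z$ such that every point of $\Z$ is within $\min\{\rho,\sqrt{\gamma/K}\}$ of $F$;
\item an integer $m\ge1$ with $Kd^2/m\le\gamma$.
\end{itemize}
For $a\in F$ and $0\le k\le m$, let $\tau(a,k)$ be a type with cost $(kK/m)\|z-a\|^2$. Use the same zero-cost type $o$ for every $\tau(a,0)$. These types are finite in number and do not depend on $n$. For all large $n$, the loss and gain of $M^n$ against $\theta_{-i}$ are therefore at most $\gamma/m$ at each of them and at $\theta_i$. Fix such an $n$.

(Step 1): We have
\[
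D(\tau(a,k),\tau(a,k+1))=\frac Km\big(\|z_{\tau(a,k)}-a\|^2-\|z_{\tau(a,k+1)}-a\|^2\big).
\]
The sum over $k=0,\dots,m-1$ telescopes and is at most $Kd^2/m\le\gamma$. Summing \eqref{step} along the chain, in either direction, gives
\begin{equation}\label{chain}
|r_{\tau(a,m)}-r_o|\le3\gamma .
\end{equation}

(Step 2): Write $z^a=z_{\tau(a,m)}$. The loss of this type is at most $1$, so $K\|z^a-a\|^2+h(z^a)\le h(a)+1$. Hence $\|z^a-a\|\le\rho$.

(Step 3): Let $a\in F$ be nearest to $z_{\theta_i}$. Then $\|z^a-z_{\theta_i}\|\le2\rho$, and \eqref{ic} gives
\[
r_{\theta_i}-r_{\tau(a,m)}\le\gamma+w_\theta(z^a)-w_\theta(z_{\theta_i})\le2\gamma .
\]
For any action $s$, let $b\in F$ be nearest to $z(s)\in\Z$. Then $\|z^b-z(s)\|\le2\rho$, and \eqref{ic} gives
\[
r_{\tau(b,m)}-r(s)\le\gamma+K\|z(s)-b\|^2+h(z(s))-h(z^b)\le3\gamma .
\]
Together with \eqref{chain} for $a$ and $b$, these inequalities yield $r_{\theta_i}-r(s)\le11\gamma$ for every $s$. Thus $\Gamma_i^n(\theta)\le11\gamma$ for all large $n$. \qed

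\subsection{Proof of Theorem \ref{thm:convex}}\label{ap:convex}

Let $\Delta=v_i(\cdot\,;\tau_1)-v_i(\cdot\,;\tau_0)$. Additive constants affect neither losses nor gains. We may thus choose types $\tau_t$, $t\in[0,1]$, joining the given ones, and treat their social costs as $w_t=w_0+t\Delta$. Write $z_t,r_t,\alpha_t,\beta_t$ for the associated quantities, and put $y_t=\Delta(z_t)$. Then $D=D(\tau_0,\tau_1)=y_0-y_1$.

By symmetry it suffices to bound $r_1-r_0$. If $D\le0$, \eqref{step} gives the result, so assume $D>0$. The functions
\[
U(t)=\inf_s\{w_t(z(s))+r(s)\},\qquad V(t)=\inf_{z\in\Z}w_t(z)
\]
are finite and concave on $[0,1]$. By Definition~\ref{def:main}, for $x,t\in[0,1]$,
\begin{gather}
r_t=U(t)-V(t)+\beta_t-\alpha_t,\label{ruv}\\
U(x)\le U(t)+\beta_t+(x-t)y_t,\qquad V(x)\le V(t)+\alpha_t+(x-t)y_t.\label{super}
\end{gather}

(Step 1): Let $\bar y_t$ be the point of $[y_1,y_0]$ nearest to $y_t$. We claim that, for both $(F,e)=(U,\epsilon)$ and $(F,e)=(V,\delta)$,
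\begin{equation}\label{clip}
F(x)\le F(t)+e+(x-t)\bar y_t\qquad(x,t\in[0,1]).
\end{equation}
If $\bar y_t=y_t$, this follows from \eqref{super}. Suppose $y_t>y_0$, and put $G(x)=F(x)-y_0x$. For $x\le t$, \eqref{super} gives
\[
G(x)\le G(t)+e+(x-t)(y_t-y_0)\le G(t)+e .
\]
For $x>t$, \eqref{super} at the point $0$ gives $G(x)\le G(0)+e$. By concavity, $G(t)\ge\min\{G(0),G(x)\}\ge G(x)-e$. This proves \eqref{clip} when $y_t>y_0$. The case $y_t<y_1$ follows by reversing the interval.

(Step 2): Extend $U$ by $U(x)=U(1)+(x-1)y_1$ for $x>1$, and $V$ by $V(x)=V(0)+xy_0$ for $x<0$. Since $y_1\le\bar y_t\le y_0$, inequality \eqref{clip} remains true for these $x$. Hence, for $\lambda,\mu>0$ and $t\in[0,1]$,
\[
\frac{U(t+\lambda)-U(t)-\epsilon}{\lambda}\le\bar y_t\le\frac{V(t)-V(t-\mu)+\delta}{\mu}.
\]
The outer terms are bounded and measurable in $t$. Integrating them over $[0,1]$ gives
\begin{equation}\label{integ}
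\frac1\lambda\Big(\int_1^{1+\lambda}U-\int_0^\lambda U-\epsilon\Big)
\le\frac1\mu\Big(\int_{1-\mu}^1V-\int_{-\mu}^0V+\delta\Big).
\end{equation}

(Step 3): By \eqref{super} and $y_1\le y_0$,
\[
U(x)\le U(0)+\beta_0+xy_0\quad(x\ge0),\qquad
V(x)\le V(1)+\alpha_1+(x-1)y_1\quad(x\le1).
\]
Use these to bound $\int_0^\lambda U$ and $\int_{1-\mu}^1V$, and evaluate the other two integrals in \eqref{integ}. We obtain
\[
U(1)-U(0)-\beta_0-\frac{\lambda D}2-\frac\epsilon\lambda
\le V(1)-V(0)+\alpha_1+\frac{\mu D}2+\frac\delta\mu .
\]
By \eqref{ruv}, this says
\[
r_1-r_0\le\beta_1+\alpha_0+\Big(\frac{\lambda D}2+\frac\epsilon\lambda\Big)+\Big(\frac{\mu D}2+\frac\delta\mu\Big).
\]
The infima of the two brackets are $\sqrt{2D\epsilon}$ and $\sqrt{2D\delta}$. \qed

\subsection{Proof of Theorem \ref{thm:lip}}\label{ap:lip}

By increasing $\epsilon$, $L$ and $d$ and then passing to the limit, we may assume $\eta,L,d>0$. Let $m\ge0$ be the least integer with $4^m\ge Ld/\eta$. Then $m\le\sqrt{Ld/\eta}$, because $m\le2^{m-1}<\sqrt{Ld/\eta}$ if $m\ge1$. Put $K_k=4^kL/d$, so that $L/\sqrt{K_m}\le\sqrt\eta$. Fix a zero-cost type $o$.

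For $a\in\Z$ and $0\le k\le m$, let $\tau(a,k)$ have cost $K_k\|z-a\|^2$, and put $\rho_k=\|z_{\tau(a,k)}-a\|$. Comparing the decision of this type with $a$ gives $K_k\rho_k^2\le\delta+L\rho_k$. Consequently,
\begin{equation}\label{loc}
\sqrt{K_k}\,\rho_k\le\sqrt\delta+\frac{L}{\sqrt{K_k}}\le\sqrt\eta+2^{-k}\sqrt{Ld},
\qquad L\rho_m\le2\eta .
\end{equation}
Moreover, $D(o,\tau(a,0))\le Ld$ and $D(\tau(a,k),\tau(a,k+1))\le3K_k\rho_k^2$. Theorem~\ref{thm:convex} applies to each of these $m+1$ pairs, so
\begin{align}
|r_{\tau(a,m)}-r_o|
&\le(m+1)\eta+\sqrt{2\eta Ld}+\sqrt{6\eta}\,\big(m\sqrt\eta+2\sqrt{Ld}\big)\nonumber\\
&\le\eta+(1+\sqrt2+3\sqrt6)\sqrt{\eta Ld}\le\eta+10\sqrt{\eta Ld}.\label{ray}
\end{align}
For $a=z_{\theta_i}$, \eqref{ic} and \eqref{loc} give $r_{\theta_i}-r_{\tau(a,m)}\le\epsilon+L\rho_m\le3\eta$. For any action $s$ and $b=z(s)$, they give
\[
r_{\tau(b,m)}-r(s)\le\epsilon+h(b)-h(z_{\tau(b,m)})\le3\eta .
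\]
Adding \eqref{ray} for $a$ and for $b$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{ap:exact}

\underline{Part (a)}: For $t\in(0,1]$ take a type with cost $tw_\theta-h$, using $\theta_i$ for $t=1$. Its social cost is $tw_\theta$. Let $z_t$ and $r_t$ be its decision and residual tax, and put
\[
x=w_\theta(z(s))-\inf w_\theta,\qquad x_t=w_\theta(z_t)-\inf w_\theta,\qquad c(t)=tx_t+r_t-r(s).
\]
The bound on the loss gives $0\le x_t\le\delta/t$. The deviation to $s$ gives $c(t)\le\epsilon+tx$. For $t\le t'$, the deviation of type $t'$ to the action of type $t$ gives
\[
c(t')\le c(t)+\epsilon+(t'-t)x_t\le c(t)+\epsilon+\delta(t'/t-1).
\]
Hence, for any $0<t_1\le\dots\le t_m=1$,
\[
r_{\theta_i}-r(s)\le c(1)\le m\epsilon+t_1x+\delta\sum_{k=1}^{m-1}\Big(\frac{t_{k+1}}{t_k}-1\Big).
\]
If $x\le\delta$, take $m=1$. If $x>\delta>0$, take $t_k=(x/\delta)^{(k-m)/m}$, which makes the right side equal to the $m$-th expression in the definition of $\Phi(x)$. If $\delta=0$, take either $m=1$, or $m=2$ with $t_1\to0$. This proves (a).

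\underline{Parts (b) and (c)}: We first establish two claims.

\underline{Claim 1}: Let $\delta>0$. Let $P:[0,1]\to\mathbb R\cup\{+\infty\}$ be nonincreasing, lower semicontinuous and finite on $(0,1]$, with
\begin{equation}\label{barrier}
P(y)-P(y')\le\epsilon+\delta(y'/y-1)\qquad(0<y\le y'\le1).
\end{equation}
Then for every quadratic $w$ there is a point of $[-1,1]$ that minimizes $w(z)$ to within $\delta$ and also minimizes $w(z)+P(z^2)$ to within $\epsilon$.

To prove this, let $w(z)=c_2z^2+c_1z+c_0$. The function
\[
f(y)=\min\{w(\sqrt y),w(-\sqrt y)\}=c_2y-|c_1|\sqrt y+c_0
\]
is continuous and convex on $[0,1]$, whatever the sign of $c_2$. The set $\{f\le\min f+\delta\}$ is an interval $[a,b]$ with $b>0$. Let $y$ minimize $f+P$ on $[a,b]$.

For $y'<a$ we have $(f+P)(y')\ge(f+P)(a)$. If there is $y'>b$, then $f(b)=\min f+\delta$ and $f$ has a minimizer $y^*\in[0,b)$. Convexity gives
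\[
f(y')-f(b)\ge\delta\,\frac{y'-b}{b-y^*}\ge\delta(y'/b-1),
\]
so $(f+P)(y')\ge(f+P)(b)-\epsilon$ by \eqref{barrier}. Thus $y$ minimizes $f+P$ over $[0,1]$ to within $\epsilon$. Whichever of $\pm\sqrt y$ has the smaller value of $w$ is the required point.

\underline{Claim 2}: For $\delta>0$, the function $\Phi$ is continuous and
\[
\Phi(x')\le\Phi(x)+\epsilon+\delta(x'/x-1)\qquad(0<x\le x').
\]

On $(\delta,\infty)$, $\Phi$ is a finite-valued infimum of concave functions, so it is concave and continuous there. The bounds $\epsilon+\delta\le\Phi(x)\le\epsilon+x$ for $x\ge\delta$ give continuity at $\delta$. If $x\le\delta$, then
\[
\Phi(x')\le\epsilon+x'=\Phi(x)+x(x'/x-1)\le\Phi(x)+\delta(x'/x-1).
\]
If $x>\delta$, the arithmetic--geometric mean inequality gives
\[
m(x/\delta)^{1/m}+x'/x\ge(m+1)(x'/\delta)^{1/(m+1)} .
\]
Hence the $m$-th expression for $\Phi(x)$, increased by $\epsilon+\delta(x'/x-1)$, is at least the $(m+1)$-st expression for $\Phi(x')$. Taking the infimum over $m$ proves Claim~2.

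Suppose that $P$ satisfies the conclusion of Claim~1. Define a direct mechanism by choosing such a point $z$ for the reported social cost, and charging each follower the reported cost of the others plus $P(z^2)$. When the others are truthful, a follower's net cost is $w_\theta(z)+P(z^2)$. The mechanism is therefore $(\epsilon,\delta)$-faithful, and its residual tax is $P(z^2)$. Since $P$ is nonincreasing, we may and do choose $z=1$ at the profile $(-z^2,0,\dots,0)$.

For (b), take $P(y)=-\Phi(Ry)$. If $\delta>0$, Claims~1 and~2 apply. If $\delta=0$, then $P$ varies by at most $\epsilon$, so any minimizer of $w$ satisfies the conclusion of Claim~1.

At $\theta=(Rz^2,0,\dots,0)$ we have $Rz^2+P(z^2)\ge-\epsilon=P(0)$. Thus $z=0$ minimizes both objectives exactly. Choose $z=0$ at this profile, and raise the tax of follower~1 there by $\epsilon$. His gain at $\theta$ is at most $\epsilon$, and no other gain increases, so the mechanism remains $(\epsilon,\delta)$-faithful. His residual tax is now $0$ at $\theta$, and it is $-\Phi(R)$ if he reports $-z^2$. Hence $\Gamma_1(\theta)\ge\Phi(R)$, and equality follows from (a).

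For (c), take $P(y)=\delta\ln(1/y)$ with $P(0)=+\infty$, which satisfies \eqref{barrier} with $\epsilon=0$. The chosen decision is never $0$, so all taxes are finite. At the profile $(Kz^2,0,\dots,0)$ with $K>0$, the decision satisfies $z^2\le\delta/K$, so the residual tax is at least $\delta\ln(K/\delta)$. Reporting $-z^2$ gives residual tax $0$. Letting $K\to\infty$ proves (c). \qed

\begin{thebibliography}{99}
\bibitem{groves} T. Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, 1973.
\bibitem{parkes} D. C. Parkes and J. Shneidman, ``Distributed implementations of Vickrey--Clarke--Groves mechanisms,'' in \emph{Proc. AAMAS}, 2004.
\bibitem{tfl} T. Tanaka, F. Farokhi, and C. Langbort, ``Faithful implementations of distributed algorithms and control laws,'' arXiv:1309.4372, 2013.
\bibitem{gl} J. Green and J.-J. Laffont, ``Characterization of satisfactory mechanisms for the revelation of preferences for public goods,'' \emph{Econometrica}, vol.~45, 1977.
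\bibitem{zhong} T. Zhong and D. Angeli, ``A truthful mechanism design for distributed optimisation algorithms in networks with self-interested agents,'' arXiv:2507.20250, 2025.
\bibitem{xie} D. Xie, X. Wang, Y. Tang, and J. Song, ``Harnessing individual motivation for collective efficiency: A mechanism-driven distributed optimization method,'' arXiv:2605.23864, 2026.
\bibitem{holm} B. Holmstr\"om, ``Groves' scheme on restricted domains,'' \emph{Econometrica}, vol.~47, pp.~1137--1144, 1979.
\bibitem{ms} P. Milgrom and I. Segal, ``Envelope theorems for arbitrary choice sets,'' \emph{Econometrica}, vol.~70, 2002.
\bibitem{hmuv} B. Heydenreich, R. M\"uller, M. Uetz, and R. V. Vohra, ``Characterization of revenue equivalence,'' \emph{Econometrica}, vol.~77, pp.~307--316, 2009.
\bibitem{carbajal} J. C. Carbajal, ``On the uniqueness of Groves mechanisms and the payoff equivalence principle,'' \emph{Games and Economic Behavior}, vol.~68, 2010.
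\bibitem{hkk} J. W. Hatfield, F. Kojima, and S. D. Kominers, ``Strategy-proofness, investment efficiency, and marginal returns: An equivalence,'' working paper.
\bibitem{akbarpour} M. Akbarpour, S. D. Kominers, K. M. Li, S. Li, and P. Milgrom, ``Algorithmic mechanism design with investment,'' \emph{Econometrica}, vol.~91, 2023.
\bibitem{bbc} S. R. Balseiro, O. Besbes, and F. Castro, ``Mechanism design under approximate incentive compatibility,'' arXiv:2103.03403, 2021.
\bibitem{hn} S. Hart and N. Nisan, ``The root of revenue continuity,'' arXiv:2507.15735, 2025.
\bibitem{rochet} J.-C. Rochet, ``A necessary and sufficient condition for rationalizability in a quasi-linear context,'' \emph{Journal of Mathematical Economics}, vol.~16, 1987.
\bibitem{roberts} K. Roberts, ``The characterization of implementable choice rules,'' in \emph{Aggregation and Revelation of Preferences}. North-Holland, 1979.
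\bibitem{nn} Y. Nesterov and A. Nemirovskii, \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{walker} M. Walker, ``On the nonexistence of a dominant strategy mechanism for making optimal public decisions,'' \emph{Econometrica}, vol.~48, 1980.
\end{thebibliography}
\end{document}
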